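# Minimizing a convex function of resource usage for equal-length jobs with one minimum cut

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling; Load balancing; Convex costs; Minimum cut

**Abstract.** We consider $n$ non-preemptive jobs of equal length, each with a release date and a deadline, and each using one unit of a common resource. The cost of a schedule is the time integral of a convex function of the load. Kis and Szögi solved this problem in $\mathcal O(n^8\log^2 n)$ time by means of total unimodularity, duality and convex-cost circulations. We give an elementary proof of their result. Once the starting times are sorted, the cost is, up to a constant, a nonnegative combination of pairwise overlaps. This combination is the capacity of a cut in an explicit network with $\mathcal O(n^3)$ nodes and $\mathcal O(n^4)$ arcs. One minimum cut and one bipartite matching therefore give an optimal schedule in $\mathcal O(n^7\log n)$ arithmetic operations.

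## 1. Introduction

Let $J_1,\dots,J_n$ be non-preemptive jobs with a common processing time $p>0$. Job $J_j$ has a release date $r_j$ and a deadline $d_j$, and it uses one unit of a resource while it runs. A schedule $\mathcal S=(S_1,\dots,S_n)$ is *feasible* if each starting time $S_j$ lies in the *window* $W_j=[r_j,d_j-p]$. We assume that all windows are nonempty, since otherwise there is no feasible schedule. The *load* at time $t$ is $\ell(t)=|\{j: S_j\le t<S_j+p\}|$. Write $r_{\min}=\min_j r_j$ and $d_{\max}=\max_j d_j$.

**Problem $P_1$.** Given a convex function $f:\mathbb R_{\ge0}\to\mathbb R$, find a feasible schedule that minimizes
$$\operatorname{cost}(\mathcal S)=\int_{r_{\min}}^{d_{\max}} f(\ell(t))\,dt .$$

The function is specified by the values $f(0),\dots,f(n)$ and need not be monotone. Running times count arithmetic operations and comparisons.

The main result of Kis and Szögi (2024) is a combinatorial $\mathcal O(n^8\log^2 n)$ algorithm for $P_1$. Their Theorem 1 establishes an integer programming formulation, and their Proposition 3 supplies the time bound. We prove the result again, with a slightly better bound.

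**Theorem 1.** *Problem $P_1$ can be solved by one minimum cut computation in a network with $\mathcal O(n^3)$ nodes and $\mathcal O(n^4)$ arcs, followed by one bipartite matching computation. The total running time is $\mathcal O(n^7\log n)$.*

The proof uses only Hall's theorem and textbook algorithms for cuts and matchings. Its starting point is that jobs of equal length finish in the order in which they start. The jobs running at any moment are therefore consecutive in that order. In Section 3 this turns the cost into a sum over pairs, and in Section 4 the pairs become arcs of a network. We then deduce the formulation theorem of Kis and Szögi and their application to parallel machines. Their other two problems, $P_2$ and $P_3$, are separate results and are not treated here.

## 2. Related work

For unit processing times and integer time slots, $P_1$ is a load balancing problem; see Hajek (1990) and Harvey et al. (2006). For general $p$, the only earlier proof we know is that of Kis and Szögi (2024), which extends Szögi and Kis (2023). They discretize time and use Hall's theorem to obtain a convex integer program. They then identify a network matrix in it, remove integrality by a theorem of Meyer (1977), and derive the dual convex program. They solve the dual with the circulation algorithm of Karzanov and McCormick (1997) and recover a primal optimum by shortest paths. We keep the discretization and the use of Hall's theorem, and prove both steps below. All the subsequent steps are replaced by a counting identity (Lemma 1) and an inspection of cuts (Lemma 4).

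The shifting argument in Lemma 2 is a variant of Lemma 1 of Kis and Szögi, which builds on Baptiste (2000). Arguments of this kind are standard in resource leveling (Neumann et al., 2003). The version given here directly bounds the number of candidate starting times by $4n^2$, whatever the length of the horizon.

Brucker and Kravchenko (2008) use linear programming to schedule equal-length jobs with time windows on parallel machines. For the total completion time, Dürr and Hurand (2011) simplify this approach by choosing the starting times first and assigning the jobs afterwards. Their variables count the starts up to each time, which turns Hall's condition into difference constraints. Our Lemma 3 is their criterion, written for sorted starting times.

Nodes indexed by an activity and a time occur in the minimum cut method of Möhring et al. (2003) for project scheduling. Ishikawa (2003) and Ahuja et al. (2004) represent convex functions of differences by layered networks whose capacities are second differences. Our network can be viewed as this construction applied to the variables of Dürr and Hurand, so the technique itself is not new. Our contribution is to observe that it solves $P_1$, and that sorted starting times allow a short direct verification. None of the results mentioned in this section is assumed below.

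## 3. Properties of optimal solutions

A *profile* is a vector $s\in\mathbb R^n$ with $s_1\le\dots\le s_n$. Its indices are called *ranks*. The profile of a schedule is its sorted list of starting times. Write $x^+=\max\{x,0\}$, and define
$$a_q=f(q+1)-2f(q)+f(q-1)\qquad(1\le q<n),$$
$$F(s)=\sum_{1\le i<k\le n}a_{k-i}\,(s_i+p-s_k)^+ .$$
Convexity of $f$ gives $a_q\ge0$.

**Lemma 1.** *A feasible schedule with profile $s$ has cost*
$$f(0)(d_{\max}-r_{\min})+(f(1)-f(0))\,np+F(s).$$

**Proof.** For $\ell=0,\dots,n$ we have the standard expansion
$$f(\ell)=f(0)+(f(1)-f(0))\,\ell+\sum_{q=1}^{n-1}a_q(\ell-q)^+ , \tag{1}$$
because the two sides agree at $0$ and $1$ and have the same second differences.

The ranks running at time $t$ are those with $t-p<s_i\le t$, so they form a block of $\ell(t)$ consecutive integers. Such a block contains exactly $(\ell(t)-q)^+$ pairs $i<k$ with $k-i=q$. Hence, for $\ell=\ell(t)$, the sum in (1) equals the sum of $a_{k-i}$ over all pairs $i<k$ running at time $t$. A pair $i<k$ runs together precisely when $s_k\le t<s_i+p$. Integrating over $t$ proves the claim. □

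**Example 1.** The instance in Example 1 of Kis and Szögi (2024) has $n=9$, $p=5$ and $f(x)=x^2$, so all $a_q$ equal $2$. In the profile $(0,0,5,5,5,5,5,5,9)$, sixteen pairs overlap for five time units and six pairs overlap for one. Lemma 1 gives the cost $45+2\cdot86=217$, in agreement with their computation.

Let $T$ be the set of all points of $[r_{\min},d_{\max}-p]$ of the form $e+zp$, where $e$ is an endpoint of a window and $z$ is an integer with $|z|<n$. Then $T$ contains all window endpoints, and $|T|<4n^2$.

**Lemma 2.** *Some optimal schedule has all its starting times in $T$.*

**Proof.** The feasible schedules form a compact set, on which the cost is continuous by Lemma 1. We can therefore choose an optimal schedule with $\sum_jS_j$ as small as possible. Join two jobs by an edge if their starting times differ by exactly $0$ or $p$.

Suppose that in some component of this graph no job starts at an endpoint of its window. Add $\varepsilon$ to all starting times in that component. For small $|\varepsilon|$ the schedule stays feasible. The jobs can keep their ranks, because tied jobs move together. Each number $s_i+p-s_k$ either remains zero, because the two jobs are adjacent, or is nonzero and keeps its sign. By Lemma 1 the cost is thus affine in $\varepsilon$ near $0$. It is minimal at $0$, so it is constant there. A small negative $\varepsilon$ now contradicts the choice of the schedule.

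Consequently, every job is joined by a path of fewer than $n$ edges to a job that starts at a window endpoint. Its starting time therefore lies in $T$. □

## 4. A minimum cut approach for problem $P_1$

We characterize the profiles of feasible schedules in Section 4.1, represent them as cuts in Section 4.2, and prove Theorem 1 in Section 4.3. Sections 4.4 and 4.5 contain consequences.

### 4.1. Formulation in terms of profiles

Call a profile *realizable* if it is the profile of a feasible schedule. Equivalently, there is a perfect matching in the bipartite graph $G_s$ that joins job $J_j$ to rank $i$ whenever $s_i\in W_j$. By the theorem of Hall (1935), such a matching exists if and only if every set $X$ of jobs has at least $|X|$ neighbors.

A *span* is a nonempty interval $[\alpha,\beta]$, where $\alpha$ is the left endpoint of some window and $\beta$ is the right endpoint of some window. Let $N(\alpha,\beta)$ be the number of jobs with $W_j\subseteq[\alpha,\beta]$. We extend every profile by $s_0=-\infty$ and $s_i=+\infty$ for $i>n$.

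**Lemma 3.** *For a profile $s$, the following are equivalent.*

(a) *$s$ is realizable.*

(b) *Every span $[\alpha,\beta]$ contains $s_i$ for at least $N(\alpha,\beta)$ ranks $i$.*

(c) *For every span $[\alpha,\beta]$ and every $0\le i\le n$, if $s_i<\alpha$, then $s_{i+N(\alpha,\beta)}\le\beta$.*

**Proof.** Clearly (a) implies (b). Assume (b), and let $X$ be a set of jobs. The union of their windows is a disjoint union of spans, and each of these windows lies in one of the spans. Summing (b) over these spans shows that $X$ has at least $|X|$ neighbors in $G_s$. Thus (a) holds.

Now fix a span, and let $i^*$ be the largest index with $s_{i^*}<\alpha$. Condition (b) for this span says exactly that $s_{i^*+N(\alpha,\beta)}\le\beta$. Since $s$ is sorted, this is equivalent to (c) for the same span. □

By Lemmas 1 and 2, it remains to minimize $F$ over the realizable profiles in $T^n$.

### 4.2. Reformulation as a cut problem in a network

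The network $D$ has a source $\sigma$, a sink $\omega$, and a node $(i,\tau)$ for each $1\le i\le n$ and $\tau\in T\setminus\{\max T\}$. A *cut* is a node set that contains $\sigma$ but not $\omega$. Its capacity is the total capacity of the arcs leaving it. To a profile $s\in T^n$ we associate the cut
$$U(s)=\{\sigma\}\cup\{(i,\tau): s_i\le\tau\}.$$

Every statement "$s_i\le t$", with $i\ge0$ and $t$ real, is represented by a node $v(i,t)$. We set $v(0,t)=\sigma$, and $v(i,t)=\omega$ for $i>n$. For $1\le i\le n$ we set
$$v(i,t)=\begin{cases}\omega&\text{if } t<\min T,\\ \sigma&\text{if } t\ge\max T,\\ (i,\max\{\tau\in T:\tau\le t\})&\text{otherwise.}\end{cases}$$
Then every profile $s\in T^n$ satisfies
$$v(i,t)\in U(s)\iff s_i\le t. \tag{2}$$

For $\tau\in T$, let $\tau^-$ be the preceding element of $T$, with $(\min T)^-=\min T-1$. Let $c_0<\dots<c_H$ be the elements of $T\cup(T+p)$. There are three families of arcs, with loops and parallel arcs allowed.

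- **Order arcs.** For $1\le i\le n$ and $\tau\in T$, the arcs $v(i,\tau^-)\to v(i,\tau)$ and $v(i,\tau)\to v(i-1,\tau)$ have infinite capacity.
- **Window arcs.** For $0\le i\le n$ and each span $[\alpha,\beta]$, the arc $v(i,\alpha^-)\to v(i+N(\alpha,\beta),\beta)$ has infinite capacity.
- **Overlap arcs.** For $1\le i<k\le n$ and $0\le h<H$, the arc $v(k,c_h)\to v(i,c_h-p)$ has capacity $a_{k-i}(c_{h+1}-c_h)\ge0$.

**Lemma 4.** *The cuts of finite capacity in $D$ are exactly the sets $U(s)$ with $s\in T^n$ a realizable profile. The capacity of such a cut is $F(s)$.*

**Proof.** By (2), no order arc leaves a set $U(s)$. Conversely, suppose that no order arc leaves a cut $U$. Let $s_i$ be the least $\tau\in T$ with $v(i,\tau)\in U$, which exists because $v(i,\max T)=\sigma$. The order arcs of the first kind give $v(i,\tau)\in U$ for all $\tau\ge s_i$. Those of the second kind give $s_{i-1}\le s_i$. Hence $s$ is a profile and $U=U(s)$.

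By (2), a window arc leaves $U(s)$ exactly when $s_i<\alpha$ and $s_{i+N(\alpha,\beta)}>\beta$. By Lemma 3, no window arc leaves $U(s)$ if and only if $s$ is realizable.

Again by (2), an overlap arc leaves $U(s)$ exactly when $s_k\le c_h<s_i+p$. Both $s_k$ and $s_i+p$ are among $c_0,\dots,c_H$. For fixed $i<k$, the capacities of these arcs therefore telescope to $a_{k-i}(s_i+p-s_k)^+$. Summing over the pairs gives $F(s)$. □

### 4.3. Solution method

**Algorithm 1.** Optimal schedule from a minimum cut

1. Build $D$ and compute a minimum cut $U$.
2. For $i=1,\dots,n$, set $s_i=\min\{\tau\in T: v(i,\tau)\in U\}$.
3. Find a perfect matching in $G_s$, and start the job matched to rank $i$ at time $s_i$.

**Proof of Theorem 1.** By Lemma 2, some optimal schedule has its profile in $T^n$. Hence, by Lemma 4, $D$ has a cut of finite capacity, and Step 2 returns a realizable profile that minimizes $F$ among the realizable profiles in $T^n$. Step 3 thus produces a feasible schedule, which is optimal by Lemma 1.

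There are at most $n^2$ spans, and $|T|$ and $H$ are $\mathcal O(n^2)$. So $D$ has $\mathcal O(n^3)$ nodes, $\mathcal O(n^3)$ order and window arcs, and $\mathcal O(n^4)$ overlap arcs. It can be built in $\mathcal O(n^4\log n)$ time using binary search in $T$. The infinite capacities may be replaced by one plus the sum of the finite ones.

A minimum cut in a network with $V$ nodes, $E$ arcs and nonnegative capacities can be found in $\mathcal O(VE\log V)$ time (Goldberg and Tarjan, 1988). Here this is $\mathcal O(n^7\log n)$. Step 2 takes $\mathcal O(n^3)$ time, and so does Step 3 by augmenting paths. □

**Remark 1.** The $\mathcal O(VE)$ bound for maximum flows (Orlin, 2013) improves the running time to $\mathcal O(n^7)$. If $p$ and all release dates and deadlines are integers, then $T\subset\mathbb Z$, so the schedule found is integral.

### 4.4. The integer program of Kis and Szögi

Algorithm 1 needs no integer program, but Theorem 1 of Kis and Szögi (2024) follows from the same lemmas. Their time slots start at the points of a set $\Gamma\supseteq T$, defined like $T$ but without the restriction $|z|<n$.

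After the auxiliary variables are eliminated, their program (IP) distributes $n$ starts among the points of $\Gamma$. In other words, it chooses a profile $s\in\Gamma^n$. For each job set $X$ whose windows together cover a consecutive run of points of $\Gamma$, it requires at least $|X|$ starts in that run. Its objective is the integral of $f$ of the resulting load, and the bipartite graph they associate with a solution is $G_s$.

**Corollary 1** (Kis and Szögi, 2024, Theorem 1)**.** *If $s$ is optimal for (IP), then $G_s$ has a perfect matching, and each of its perfect matchings gives an optimal schedule. Conversely, every optimal schedule with starting times in $\Gamma$ gives an optimal solution of (IP).*

As in their Lemma 4, the converse concerns schedules on $\Gamma$ because only these define values of the variables.

**Proof.** A realizable profile in $\Gamma^n$ clearly satisfies the constraints. Conversely, let $s$ satisfy them, and fix a span. Group the jobs whose windows lie in this span according to the connected components of the union of these windows. Each group has a constraint in (IP), and the sum of these constraints gives condition (b) of Lemma 3.

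The feasible solutions of (IP) are therefore the realizable profiles in $\Gamma^n$. The objective value of each is the cost of every feasible schedule with that profile. Since $T\subseteq\Gamma$, Lemma 2 shows that (IP) and $P_1$ have the same optimal value. Both assertions follow. □

### 4.5. Application to parallel machines

**Corollary 2.** *Suppose that in $P_1$ at most $m\ge1$ jobs may run at any time, and that the objective is $\operatorname{cost}(\mathcal S)+\lambda\sum_j(S_j+p)$ with $\lambda\ge0$. In $\mathcal O(n^7\log n)$ time one can find an optimal schedule or establish infeasibility.*

**Proof.** The load is at most $m$ at all times if and only if $s_i+p-s_{i+m}\le0$ for $1\le i\le n-m$. These conditions are closed and are preserved by the shifts in the proof of Lemma 2. The new objective term is linear. Hence that lemma still holds for feasible instances.

Give infinite capacity to the overlap arcs with $k-i=m$. By the proof of Lemma 4, none of them leaves $U(s)$ exactly when the above conditions hold. Also add an arc $\sigma\to v(i,c_h)$ of capacity $\lambda(c_{h+1}-c_h)$ for all $1\le i\le n$ and $0\le h<H$. It leaves $U(s)$ exactly when $c_h<s_i$. These arcs contribute $\lambda\sum_i(s_i-c_0)$, which is the new objective term up to a constant.

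The instance is thus feasible if and only if some cut has finite capacity, and in that case Algorithm 1 solves it. The bounds on the size of the network are unchanged. □

The case $f=0$, $\lambda=1$ is the total completion time problem in Section 4.6 of Kis and Szögi (2024). Faster algorithms are known for that case; see Dürr and Hurand (2011).

## 5. Conclusions

Problem $P_1$ reduces to an ordinary minimum cut problem. Equal processing times make the cost a weighted sum of overlaps between ranks, and convexity makes the weights nonnegative. Hall's condition becomes a list of implications, each enforced by one arc. We chose the network for ease of verification and have not tried to minimize its size.
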